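# Approximation thresholds for sparse minimum test set problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set cover instance and a minimum test set instance consist of the same data, a set of items and a collection of subsets. We ask how much harder it is to tell the items apart than to cover them when these data are sparse.

If every test contains at most $k$ items, it is hardly harder at all. We give an algorithm with performance ratio $\ln k+5/2$, also when tests have costs, and we show that ratio $\ln k-O(\ln\ln k)$ is NP-hard to achieve for large $k$. For unit costs, the greedy algorithm and the known two-phase algorithm both have worst-case ratio $(2+o(1))\ln k$, under the worst choice among ties.

If every item occurs in at most $f$ tests, it is about twice as hard, and costs matter. Assuming the Unique Games Conjecture and P$\ne$NP, the best possible ratio is exactly $2f-4$ for unit costs and $f\ge4$, and exactly $2f-2$ for general costs and $f\ge 2$.

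## 1 Prelude

In the *minimum test set problem* (MTS) we are given $n$ *items* and a collection of subsets of the items, the *tests*. A test *differentiates* two items if it contains exactly one of them. A *test set* is a family of tests that differentiates every pair, and we look for one of smallest size $\tau^*$. In the weighted problem each test $T$ has a cost $c_T\ge0$, and total cost is minimized. Costs are equal to 1 unless stated otherwise.

The same data define an instance of the *set cover problem* (SCP), in which every item merely has to lie in a selected test. The approximability of SCP is governed by two measures of sparsity. If all sets have size at most $k$, the greedy algorithm has ratio $1+\ln k$ [Chvátal 1979], which is optimal up to an additive term $O(\ln\ln k)$ unless P=NP [Trevisan 2001]. If every element lies in at most $f$ sets, ratio $f$ is attainable [Hochbaum 1982], and this is optimal under the Unique Games Conjecture [Khot & Regev 2008]. Both statements hold with and without costs. What becomes of these two thresholds when the items have to be identified instead of covered?

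The question is suggested by [De Bontridder et al. 2002], where one instance is read both as MTS and as SCP. Motivated by antibodies that bind to few proteins, the authors study MTS with tests of size at most $k$, denoted MTS$k$. Their *two-phase algorithm* first covers the items greedily and then differentiates the remaining pairs greedily. Their analysis gives ratio $3\ln k+O(1)$. The ordinary *greedy algorithm* repeatedly selects a test that differentiates the most new pairs. For it they obtain ratio $11/8$ when $k=2$, and quote a bound $O(\log n)$ for larger $k$.

Later work has concentrated on bounds in terms of $n$. The information content heuristic of [Berman et al. 2005] has ratio $1+\ln n$. On MTS$k$ the same analysis yields $\ln k+\ln\ln n+O(1)$, which is unbounded for fixed $k$. In [Cui 2007] the worst-case ratio of the greedy algorithm is placed asymptotically between $1.0004609\ln n$ and $1.1354\ln n$. We know of no previous determination of the threshold in terms of $k$ or $f$.

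Section 2 contains two elementary lemmas. In Section 3 we add two valid inequalities to the linear relaxation and round it with ratio $\ln k+5/2$, for arbitrary costs and $k\ge2$. We also show that only $O(\ln\ln k)$ can be gained on this for large $k$, unless P=NP.

In Section 4 we show that neither of the earlier algorithms attains this ratio. For unit costs, both have worst-case ratio between $2\ln k-O(\ln\ln k)$ and $2\ln k+O(1)$. In particular, the ratio of the ordinary greedy algorithm on MTS$k$ does not grow with $n$.

Section 5 concerns items that occur in at most $f$ tests, $f\ge2$. Viewing pairs as elements of SCP gives ratio $2f$, and a small observation lowers this to $2f-2$. For unit costs a third valid inequality gives $\max\{f,2f-4\}$. Under the Unique Games Conjecture the weighted bound is optimal for $f\ge2$ and the unweighted one for $f\ge4$. A proof of the conjecture has been announced in [OpenAI 2026]. Given that proof, these two lower bounds need only P$\neq$NP.

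## 2 The general MTS

We consider only feasible instances with at least two items. Let $\mathcal S$ be any family of tests. The *signature* of an item is the set of tests in $\mathcal S$ that contain it, and the item is *covered* if its signature is nonempty. Items with equal signatures form a *class*. An item that is alone in its class is *isolated*. In MTS$k$, a class of covered items has size at most $k$. The *gain* of a test is the number of pairs that it differentiates and $\mathcal S$ does not.

Our algorithms rest on the fact that a test set differentiates few pairs only once. A bound $n\log_2 n$ on the number of such pairs is central to [Cui 2007]. We need a bound per test. The second assertion below is the observation behind the bound $\tau^*\ge 2(n-1)/(k+1)$ in [Crowston et al. 2012].

**Lemma 2.1** *Let $\mathcal T$ be a test set and $T\in\mathcal T$. At most $|T|$ pairs are differentiated by $T$ and by no other test of $\mathcal T$. At most one item has signature $\{T\}$.*

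PROOF. Such a pair consists of an item $i\in T$ and an item whose signature is that of $i$ with $T$ removed. Since signatures are distinct, $i$ determines the pair. The second assertion also follows from distinctness. □

An instance is *rooted* if some item, the *root*, occurs in no test. A test set of a rooted instance covers all other items.

**Lemma 2.2** *A performance ratio attained in polynomial time on rooted instances with a given bound $k$ or $f$ is attained in polynomial time on all instances with that bound.*

PROOF. For each item, form a rooted instance by discarding the tests that contain it. Form one more by adding a new item as root. A test set of any of these instances is a test set of the original one. An optimal test set leaves at most one item uncovered, so it is feasible for one of the rooted instances. Solve those that are feasible and return the cheapest result. □

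In a rooted instance we call the root $0$ and the other items $1,\dots,n$. For a vector $x\geq0$ indexed by the tests, let
$$c(x)=\sum_T c_Tx_T,\qquad d_{ij}=\sum_{T:\,|T\cap\{i,j\}|=1}x_T,\qquad a_i=d_{i0}=\sum_{T\ni i}x_T .$$
The usual linear relaxation minimizes $c(x)$ subject to
$$d_{ij}\ge1\qquad(0\le i<j\le n).\tag{1}$$
We write $y^+=\max\{y,0\}$. The inequalities that we add to (1) have nonnegative combinations of such terms on their smaller side. Each term can be replaced by an auxiliary variable, so the relaxations remain linear programs of polynomial size.

## 3 MTS with tests of size at most $k$

Consider a rooted weighted instance of MTS$k$, $k\ge2$. Let $c_{ij}$ be the least cost of a test that differentiates $i$ and $j$. Let $T_i$ be a cheapest test containing $i$, and let $c_i=c_{i0}$ be its cost. We add to (1) the inequalities
$$\sum_{0\le i<j\le n}c_{ij}\,(2-d_{ij})^+\le k\,c(x),\tag{2}$$
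$$\sum_{i=1}^n c_i\,(2-a_i)^+\le c(x).\tag{3}$$

**Lemma 3.1** *The incidence vector of every test set satisfies (1)–(3).*

PROOF. Inequality (1) is clear. A pair contributes to (2) only if exactly one selected test $T$ differentiates it, and then it contributes $c_{ij}\le c_T$. By Lemma 2.1, each $T$ is charged at most $k$ times. In (3), each $T$ is charged at most once. □

Call a pair $\{i,j\}\subset\{1,\dots,n\}$ *close* if $j\in T_i$ and $i\in T_j$, and *far* otherwise. We write each far pair in one fixed order $(i,j)$ with $j\notin T_i$. Then $c_{ij}\le c_i$.

The algorithm follows the familiar scheme of sampling and repairing; see, e.g., [Saket & Sviridenko 2012]. The point of (2) and (3) is that most pairs then survive the sampling with probability at most $e^{-2t}$ instead of $e^{-t}$.

**Algorithm 3.1**

**Phase I** *(Sample) Find $x\ge0$ minimizing $c(x)$ subject to (1)–(3). Put $t=\ln(5k)$. Include each test $T$ in $\mathcal S$ independently with probability $1-e^{-tx_T}$.*

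**Phase II** *(Repair) Return $\mathcal S$ together with the following tests:*

- *$T_i$, for each item $i\ge1$ not covered by $\mathcal S$;*
- *a cheapest differentiating test for each close pair not differentiated by $\mathcal S$;*
- *a cheapest differentiating test for each far pair that is not differentiated by $\mathcal S$ and is contained in a test of $\mathcal S$.*

The result is a test set. The only case to check is a far pair $(i,j)$ of two uncovered items, and such a pair is differentiated by $T_i$.

**Theorem 3.1** *For every $k\ge2$, weighted MTS$k$ has a deterministic polynomial time algorithm with performance ratio $\ln k+5/2$.*

PROOF. By Lemmas 2.2 and 3.1, it suffices to compare the cost of Algorithm 3.1 with $c(x)$. The expected cost of $\mathcal S$ is at most $t\,c(x)$.

We first record three estimates. Since $c_ia_i\le\sum_{T\ni i}c_Tx_T$,
$$\sum_i c_ia_i\le k\,c(x).\tag{4}$$
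An item belongs to at most $k-1$ close pairs, so a test differentiates fewer than $k^2$ of them. Moreover, by (1), $c_{ij}$ is at most the sum of $c_Tx_T$ over the tests that differentiate $i$ and $j$. Hence
$$\sum_{\{i,j\}\text{ close}}c_{ij}\le k^2c(x).\tag{5}$$
Finally, define the *overlap* $o_{ij}=\sum_{T\supset\{i,j\}}x_T$. Then
$$d_{ij}=a_i+a_j-2o_{ij},\qquad \sum_{j\ne i}o_{ij}\le(k-1)a_i.\tag{6}$$
A far pair is *heavy* if its overlap is at least $1/2$, and *light* otherwise.

*Close pairs and heavy pairs.* By (6), there are at most $2ka_i$ heavy pairs with first item $i$. By (4), the costs $c_{ij}$ of all heavy pairs therefore add up to at most $2k^2c(x)$. A pair is not differentiated by $\mathcal S$ with probability $e^{-td_{ij}}$. For $d\ge1$, convexity gives
$$e^{-td}\le e^{-2t}+(2-d)^+e^{-t}.$$
Using (5) for the first term and (2) for the second, the expected repair cost of close and heavy pairs is at most
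$$(3k^2e^{-2t}+ke^{-t})\,c(x).\tag{7}$$

*Light pairs and uncovered items.* Let $(i,j)$ be a light pair with overlap $o$. The tests that contain the pair are different from those that differentiate it. Thus it is repaired with probability
$$(1-e^{-to})e^{-td_{ij}}=e^{-t(a_i+a_j)}(e^{2to}-e^{to}).$$
The last factor is convex in $o\geq 0$ and vanishes at $0$. As $o\le 1/2$, it is at most $2o\,e^{t}$. Since $a_j\ge1$, the probability is at most $2o\,e^{-ta_i}$.

Item $i$ is uncovered with probability $e^{-ta_i}$. By (6) and $a_i\ge1$, the expected repair cost of light pairs and uncovered items is at most
$$\sum_i c_i\bigl(1+2(k-1)a_i\bigr)e^{-ta_i}\le 2k\sum_i c_ia_ie^{-ta_i}.$$
Because $t\ge2$, the function $ae^{-ta}$ is convex for $a\ge1$. Comparison with its chord on $[1,2]$ gives
$$ae^{-ta}\le ae^{-2t}+(2-a)^+e^{-t},$$
and this inequality is evident for $a\ge2$. By (4) and (3), the expected cost is therefore at most
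$$(2k^2e^{-2t}+2ke^{-t})\,c(x).\tag{8}$$

Adding (7) and (8) to the cost of $\mathcal S$, we obtain the ratio
$$t+5k^2e^{-2t}+3ke^{-t}=\ln k+\ln5+\tfrac45<\ln k+2.41.$$

The quantity that we have bounded is the cost of $\mathcal S$ plus a sum of polynomially many repair costs. Each repair is triggered by an event of the form "no test of one given family is selected", possibly together with "some test of a second, disjoint family is selected". Its conditional expectation can be computed after any number of selections have been fixed. The method of conditional expectations thus makes the algorithm deterministic. The difference between $2.41$ and $5/2$ absorbs the rounding of the probabilities to polynomial precision. □

For the lower bound we use the following result of [Trevisan 2001]. There is a constant $\gamma$ such that, for every sufficiently large $B$, unweighted SCP with sets of size at most $B$ is NP-hard to approximate within $\ln B-\gamma\ln\ln B$. Our reduction is that of [Moret & Shapiro 1985], with its large splitting tests replaced by small ones.

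**Theorem 3.2** *There is a constant $\gamma'$ such that, for every sufficiently large $k$, it is NP-hard to approximate MTS$k$ within $\ln k-\gamma'\ln\ln k$.*

PROOF. Put $B=\lfloor k/\ln k\rfloor$ and $r=\lfloor k/2\rfloor$. Take an instance of SCP with sets of size at most $B$. By passing to $r^2$ disjoint copies we may assume that its number $N$ of elements is divisible by $r^2$. Its optimum satisfies $\sigma^*\ge N/B$.

Replace each element by two items, a male and a female, and each set by the test consisting of the corresponding males. Arrange the $N$ couples in $r\times r$ grids, and add a test for every row and every column. These $2N/r$ tests have size at most $k$. They differentiate all pairs except the couples.

Hence every test set contains a set cover, and
$$\tau^*\le\sigma^*+2N/r\le\bigl(1+O(1/\ln k)\bigr)\sigma^*.$$
Ratio $\rho$ for MTS$k$ thus gives ratio $(1+O(1/\ln k))\rho$ for SCP. The theorem follows from $\ln B=\ln k-O(\ln\ln k)$. □

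## 4 Greedy for MTS$k$

We now determine the worst-case ratio of the greedy algorithm and of the two-phase algorithm, for unit costs. The first phase of the latter selects a test with the most uncovered items, as long as a new item can be covered. Its second phase selects tests of maximum gain. The worst case is taken over all instances and all ways of breaking ties.

**Theorem 4.1** *For $k\geq 2$, both algorithms have performance ratio at most $2\ln k+O(1)$ on MTS$k$.*

PROOF. Write $\tau=\tau^*$, and notice that $n\le k\tau+1\le2k\tau$. At any moment, let $u$ be the number of uncovered items and $P$ the number of undifferentiated pairs.

Average over an optimal test set. By Lemma 2.1, some test has gain at least
$$\max\{P,\;2P-k\tau\}/\tau.\tag{9}$$
At most one item lies in no test of the optimal test set, and at most $\tau$ items lie in exactly one. So some test contains at least
$$(2u-\tau-2)/\tau\tag{10}$$
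uncovered items.

We claim that after $\frac12\tau\ln k+O(\tau)$ iterations both algorithms select by gain and have $P\le9k^2\tau$.

In the first phase of the two-phase algorithm, (10) shows that $u-2\tau$, while positive, is multiplied by at most $e^{-2/\tau}$ in each iteration. After $\lceil\frac12\tau\ln2k\rceil$ iterations we have $u\le3\tau$, and the phase ends within $3\tau$ more. At that point $P\le nk/2\le k^2\tau$.

For the greedy algorithm put $u_0=\max\{\tau,k\sqrt\tau\}$, and suppose that $u>4u_0$. A test with $a$ uncovered items has gain between $a(u-k)$ and $au+k^2$. Comparing the selected test with the one in (10), we see that it covers at least
$$\frac{2u-\tau-2}{\tau}\Bigl(1-\frac ku\Bigr)-\frac{k^2}{u}\ \ge\ \frac{2u-\tau-2-2k-k^2\tau/u}{\tau}\ \ge\ \frac{2(u-3u_0)}{\tau}$$
new items. Hence $u\le4u_0$ after $\lceil\frac12\tau\ln 2k\rceil$ iterations.

If $u_0=k\sqrt\tau$, then $P\le u^2/2+nk/2\le9k^2\tau$. If $u_0=\tau$, then within the next $4\tau+1$ iterations the algorithm stops or selects a test that covers no new item. Such a test has gain at most $k^2$, so $P\le k^2\tau$ by (9). This proves the claim.

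By (9), $P-k\tau/2$, while positive, is now multiplied by at most $e^{-2/\tau}$ in each iteration. Thus $P\le k\tau$ after $\lceil\frac12\tau\ln18k\rceil$ further iterations. Again by (9), another $\lceil\tau\ln k\rceil$ iterations give $P\le\tau$, and at most $\tau$ more complete the test set. □

The proof distinguishes three stages, of lengths about $\frac12\tau\ln k$, $\frac12\tau\ln k$ and $\tau\ln k$. We show that a single instance can force all three. Each stage gets its own part of the instance, modelled on the harmonic example for SCP in [Johnson 1974]. Superposing parts that act at different scales is also the method of the lower bound in [Cui 2007].

**Theorem 4.2** *For every sufficiently large $k$ there is an instance of MTS$k$ on which both algorithms may select $(2\ln k-O(\ln\ln k))\,\tau^*$ tests.*

PROOF. Put
$$M=\lceil\ln k\rceil,\quad s=\Bigl\lfloor \frac{k}{4M^2}\Bigr\rfloor,\quad K=4M^2s,\quad b=2M+1,\quad \ell_0=M\lceil\sqrt s\,\rceil,\quad m=(k^2)!.$$
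We take $k$ so large that $M\ge4$ and $\ell_0\le s$. The choice of $m$ makes all partitions below come out even.

*The instance.* The items form three parts $X_1,X_2,X_3$ and a set $Z$ of size $3k^2$. Each item of $Z$ occurs only in its own singleton test. There are $m$ *good* tests $O_c$, with indices modulo $m$, which meet all three parts. Every other test lies within one part.

- The part $X_1$ consists of the items $(\ell,j)$ with *level* $1\le\ell\le Ms$ and $0\le j<Mm$. If $j=vm+c$ with $0\le c<m$, the item belongs to $O_c$ and $O_{c+(\ell-1)M+v+1}$. Thus each good test contains two items for every $\ell$ and $v$. Let $p_\ell=Mm/((2M+2)\ell)$, which is a multiple of $b$. Within level $\ell$, each residue class of $j$ modulo $p_\ell$ is a test of size $(2M+2)\ell$, called a *piece*. For $0\le t<Mm/b$, the *slice* $C_t$ is the test consisting of the items of all levels with $bt\le j<b(t+1)$.

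- The part $X_2$ consists of $m$ *cells* of size $s$. Cell $c$ has one item of each level $\ell=1,\dots,s$, and this item belongs to $O_{c+\ell}$. The items of level $\ell$ are partitioned into tests of size $w_\ell=\lceil(1+4/M)\max\{\ell,\ell_0\}\rceil$, called *bundles*.

- The part $X_3$ has $m$ cells of each level $\ell=1,\dots,s$, each consisting of a male and a female. The male of the $c$-th cell of each level belongs to $O_c$. The males of level $\ell$ are partitioned into bundles of size $\lceil(1+4/M)\ell\rceil$.

In each of $X_2$ and $X_3$, with cell size $z=s$ and $z=2$ respectively, we arrange the cells in square grids of side $K/z$. Every row and every column is a test of size $K\le k$. All other tests have fewer than $K$ items, and bundles have at most $2s$.

The good tests, rows, columns and singletons form a test set. Indeed, the items of $X_1$ lie in distinct pairs of good tests, a row and a column determine a cell, and the good tests differentiate the items within a cell. Hence
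$$\tau^*\le m+6ms/K+3k^2\le(1+1/M)m.\tag{11}$$

*Covering the items.* Suppose that $Z$ is still uncovered. A test with $a$ uncovered items has gain between $a(u-a)$ and $a(u-a)+k^2$, where $u\ge3k^2$. Therefore the greedy algorithm, like the first phase of the two-phase algorithm, always prefers a larger $a$.

Both may begin by selecting all rows, which cover $X_2\cup X_3$. They then select all pieces, in order of decreasing level. To see this, let $\ell$ be the highest level that is not completely covered. An unselected piece of that level has $(2M+2)\ell$ uncovered items, a slice has at most $(2M+1)\ell$, and a good test has at most $2M\ell$.

After this, $Z$ is a class by itself, and the selection of its singletons affects nothing else. Apart from these singletons, both algorithms select by gain from here on.

*The separate parts.* Every remaining class outside $Z$ lies within one part. Let $g_i$ be the largest gain of a test contained in $X_i$. Let $\pi_i$ be the largest number of undifferentiated pairs in $X_i$ that a good test differentiates. As long as no good test is selected, the parts evolve independently, in the following way.

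In $X_1$ the slices may be selected in their natural order. Suppose that $C_0,\dots,C_{t-1}$ have been selected. They have isolated all items with $j<bt$. The largest class of level $\ell$ has size $n_\ell=\lceil(Mm-bt)/p_\ell\rceil$. Since $b$ divides $p_\ell$, the slice $C_t$ takes one item from each of $b$ classes of this size. No slice can do better, so
$$g_1=b\sum_\ell(n_\ell-1).$$
A good test has at most $2M$ items per level. If $bt<(M-1)m$, then $n_\ell>m/p_\ell>2\ell$, and thus
$$\pi_1\le(1-1/b)\,g_1,\qquad g_1\ge2M^3s^2.\tag{12}$$
If $bt\ge(M-1)m$, a good test has at most two non-isolated items per level, and thus
$$\pi_1\le g_1/M.\tag{13}$$

In $X_i$, $i=2,3$, columns are selected until all classes are cells. Indeed, suppose that the largest class consists of $h\ge2$ cells. An unselected column of its grid has gain $Kz(h-1)$. A test with $w$ items in the part differentiates at most $wzh\le2wz(h-1)$ new pairs there. For a bundle this is less than the gain of the column. For a good test, where $w=s$, it gives
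$$\pi_i\le g_i/(2M^2).\tag{14}$$

Once the classes are cells, the bundles may be selected in order of decreasing level. Let $\ell$ be the current level. In $X_2$ we have $\ell\ge2$ until all items are isolated, the classes have size at most $\ell$, and
$$g_2=w_\ell(\ell-1),\qquad \pi_2\le\ell(\ell-1).\tag{15}$$
In $X_3$ we have
$$g_3=\lceil(1+4/M)\ell\rceil,\qquad\pi_3\le\ell.\tag{16}$$
In a part whose items are all isolated, $g_i=\pi_i=0$.

*No good test is needed.* Put $g=\max\{g_1,g_2,g_3\}$. We show that $\pi_1+\pi_2+\pi_3\le g$ throughout.

If (12) applies, then (14)–(16) give $\pi_i\le\max\{g/(2M^2),s^2\}=g/(2M^2)$ for $i=2,3$. The sum is at most $(1-1/b+1/M^2)g\le g$.

Otherwise $\pi_1\le g/M$ by (13). By (14)–(16), each of $\pi_2$ and $\pi_3$ is at most $g/(1+4/M)$. We claim that one of them is at most $g/M$. If $X_2$ is at a bundle level $\ell>\lceil\sqrt s\,\rceil$, then $g\ge g_2\ge Ms$, and $\pi_3\le g/M$ follows from (14) and (16). In all other cases $\pi_2\le g/M$ follows from (14) and (15). The sum is therefore at most
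$$\Bigl(\frac2M+\frac M{M+4}\Bigr)g\le g.$$

Hence both algorithms may finish without selecting a good test. Counting only pieces and bundles, they select at least
$$\sum_{\ell=1}^{Ms}p_\ell+\sum_{\ell=\ell_0+1}^{s}\frac m{w_\ell}+\sum_{\ell=1}^{s}\frac m{\lceil(1+4/M)\ell\rceil}\ \ge\ \frac{m}{1+4/M}\Bigl(\tfrac12\ln s+\ln\frac s{\ell_0}+\ln s-O(1)\Bigr)$$
tests. Here $\ln s=\ln k-O(\ln\ln k)$ and $\ln\ell_0\le\frac12\ln k+O(\ln\ln k)$. Together with (11) this proves the theorem. □

## 5 MTS with items in at most $f$ tests

We turn to instances in which every item occurs in at most $f$ tests, $f\ge2$. Test sizes are unrestricted. Two items that have $q$ tests in common are differentiated by at most $2(f-q)$ tests. Our upper bounds use the threshold rounding of [Hochbaum 1982], and differ in the values of $q$ that have to be left to it.

**Lemma 5.1** *Weighted MTS with every item in at most $f$ tests has a polynomial time algorithm with performance ratio $2f-2$.*

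PROOF. By Lemma 2.2 we may assume that the instance is rooted. Solve the relaxation (1) and select all tests with $x_T\ge1/(2f-2)$. The cost is at most $(2f-2)c(x)$.

Since $a_i\ge1$ and $f\le2f-2$, every item other than the root is covered. This takes care of the pairs with no test in common. Any other pair is differentiated by at most $2f-2$ tests, and by (1) one of them is selected. □

For unit costs, the pairs with exactly one test in common can be dealt with separately. We add to (1), for every test $T$, the inequality
$$\sum_{i\in T}(1-a_i+x_T)^+\le x_T.\tag{17}$$
For the incidence vector of a test set of a rooted instance, the left-hand side counts the items of $T$ that lie in no other selected test. If $T$ is not selected, there are none. If $T$ is selected, there is at most one, by Lemma 2.1. So (17) is valid.

**Algorithm 5.1**

**Phase I** *Find $x\ge0$ minimizing $\sum_Tx_T$ subject to (1) and (17). Put $\rho=\max\{f,2f-4\}$ and $\mathcal S=\{T: x_T\ge1/\rho\}$.*

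**Phase II** *As long as some class has more than one item, add a test that splits it.*

**Theorem 5.1** *For unit costs, MTS with every item in at most $f$ tests has a polynomial time algorithm with performance ratio $\max\{f,2f-4\}$.*

PROOF. Apply Algorithm 5.1 to a rooted instance. Since $\rho\ge f$, the family $\mathcal S$ covers all items except the root. Since $\rho\ge2f-4$, it differentiates every pair with at least two tests in common. Therefore every class of $\mathcal S$ with more than one item has a signature of the form $\{T\}$.

For $T\in\mathcal S$, let $u_T$ be the number of items with signature $\{T\}$. Such an item $i$ lies in at most $f-1$ other tests, each of value less than $1/\rho$. Hence
$$1-a_i+x_T\ge1-\frac{f-1}{\rho}\ge\frac1\rho,$$
and (17) gives $u_T\le\rho x_T$.

Phase II adds at most $\sum_{T\in\mathcal S}(u_T-1)^+$ tests, since each added test increases the number of classes. The resulting test set has size at most
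$$\sum_{T\in\mathcal S}\max\{1,u_T\}\le\rho\sum_Tx_T.$$
Lemma 2.2 completes the proof. □

For the lower bounds we use the following result of [Khot & Regev 2008]. Under the Unique Games Conjecture, for every $r\ge2$ and $\epsilon>0$, it is NP-hard to approximate the minimum size of a vertex cover of an $r$-uniform hypergraph within $r-\epsilon$.

**Theorem 5.2** *Assume the Unique Games Conjecture, and let $\epsilon>0$. MTS with every item in at most $f$ tests is NP-hard to approximate within $2f-2-\epsilon$ for general costs and $f\ge2$, and within $2f-4-\epsilon$ for unit costs and $f\ge3$.*

PROOF. Let $q=1$ in the first case and $q=2$ in the second. Take a $2(f-q)$-uniform hypergraph with at least one edge and with vertex cover number $\sigma^*$. Split each edge into two halves of size $f-q$, and create an item for each half. For each vertex, create a test of cost 1 consisting of the halves that contain it.

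We shall add *label tests*. Each edge receives its own set of $q$ labels, and the test of a label contains both halves of every edge with that label. Every item then lies in $f$ tests.

The label tests differentiate items from different edges. The two halves of an edge are differentiated precisely by the tests of its vertices. Hence every test set contains a vertex cover, and every vertex cover together with all label tests is a test set.

If $q=1$, give each edge a private label of cost 0. The minimum cost of a test set is then $\sigma^*$.

If $q=2$, let the hypergraph have $E$ edges, and first replace it by $p$ disjoint copies. Then $\lceil\sqrt{2pE}\,\rceil+1$ labels suffice to give all edges distinct pairs of labels. For any fixed $\delta>0$, this number is at most $\delta p$ when $p$ is a sufficiently large constant multiple of $E$. Thus $\tau^*\le(1+\delta)p\sigma^*$. A test set of size at most $\rho\tau^*$ yields, in one of the copies, a vertex cover of size at most $\rho(1+\delta)\sigma^*$. Choosing $\delta$ small enough finishes the proof. □

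**Corollary 5.1** *Assume the Unique Games Conjecture and P$\neq$NP. The best performance ratio attainable in polynomial time for MTS with every item in at most $f$ tests is $2f-2$ for general costs and $f\ge2$, and $2f-4$ for unit costs and $f\ge4$.*

## 6 Postlude

The table compares the thresholds for covering and for identifying. The first row assumes P$\ne$NP, and the second also assumes the Unique Games Conjecture.

| | SCP | MTS, unit costs | MTS, general costs |
|---|---|---|---|
| size at most $k$, $k\to\infty$ | $(1+o(1))\ln k$ | $(1+o(1))\ln k$ | $(1+o(1))\ln k$ |
| at most $f$ occurrences, $f\ge4$ | $f$ | $2f-4$ | $2f-2$ |

The two reductions in Theorem 5.2 explain the last two entries. One private label per edge is affordable only if labels are free, whereas pairs of labels are cheap even at unit cost.

Small parameters remain open. For unit costs and $f=3$ our bounds place the threshold between 2 and 3, and for $f=2$ they give only the upper bound 2. Theorem 3.1 is likewise aimed at large $k$. Any minimal test set has at most $n-1$ tests and therefore has ratio at most $(k+1)/2$, which for unit costs and $k\le8$ is better than $\ln k+5/2$. It would also be interesting to attain $\ln k+O(1)$ without solving a linear program.
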